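# Aggregating Multiclass Forecasts Without Observing Outcomes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider $K$ calibrated classifiers, independent given the true class, each reporting a posterior over $M$ classes. Their optimal combination involves the unknown class prior raised to the power $K-1$, so small errors in the prior are strongly amplified. This work determines how well the combination can be learned from $N$ past reports per classifier when no true class is ever revealed. All guarantees are uniform in $K$. If different classifiers reported on different instances, the minimax excess Brier risk is of order $M/N$, and one empirical centering step attains it. If they reported on the same instances, the dependence on $M$ is worse: for classifiers with bounded logits, the minimax risk is of order $M^2/N$ up to logarithmic factors, and recursive centering attains it. Without bounded logits, it is at most $M^3/N$ up to logarithmic factors.**

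## I. Introduction

Forecast aggregation seeks to merge the probabilistic opinions of several agents into a single prediction. When the agents are calibrated and conditionally independent, the optimal rule multiplies their reports and divides out all but one copy of the common prior [5]. The prior is usually unknown to the aggregator. With two agents, it can be guessed from the current reports at a small cost [3], [7]. With many agents, no rule based on the current reports alone improves appreciably on a constant forecast in the worst case [3].

Past data can remove this obstacle. For a binary event, the results of Babichenko and Garber [4] give excess risk $\varepsilon$ from $\widetilde O(K^2/\varepsilon^2)$ samples. Lin and Chen [2] improved this to $\widetilde O(1/\varepsilon^2)$, proved a lower bound of order $1/\varepsilon$, and extended their analysis to several outcomes. They remove the dependence on $K$ by minimizing a loss against *observed outcomes*, which in applications may be delayed or unavailable. These results leave open whether a multiclass aggregator can be learned uniformly in $K$ without outcomes, and at what cost in $M$ and $\varepsilon$.

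Our starting point is the social machine learning strategy of Bordignon, Vlaski, Matta and Sayed [1]. There, local logits are debiased by their empirical training means and then added over a network. The debiasing uses no labels, and its purpose in [1] is to give the accumulated statistic the correct sign. We use the same idea to recover the entire posterior.

Other label-free approaches address different questions. Spectral methods for crowdsourcing estimate the confusion matrices of agents that cast hard votes, with guarantees that depend on the conditioning of those matrices [8]. Forecast-only feedback is studied in [6], against a robust benchmark rather than the Bayes aggregator.

The contributions are three. First, when agents hold private training instances, we establish the sample complexity $\Theta(M/\varepsilon)$, with no assumption on the prior or on the strength of the agents. Second, when the instances are shared, as in [2], and the logits are bounded, as in [1], we establish the sample complexity $\widetilde\Theta(M^2/\varepsilon)$. Third, we show that $\widetilde O(M^3/\varepsilon)$ shared instances suffice without boundedness. In this last setting, a factor $M$ remains between our bounds.

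*Notation:* The symbols $c,C$ denote positive constants that may change between occurrences, and $\lesssim,\asymp$ hide such constants. They are universal, except in Sec. III-B and Appendix B, where they may depend on the logit bound $\beta$. We write $\mathbb P_y,\mathbb E_y$ for conditioning on class $y$. Square roots of vectors are taken entrywise.

## II. Background

### A. Inference Problem

An instance has a class $Y\in\Gamma=\{1,\dots,M\}$, $M\ge2$, drawn from a prior $p$ with positive entries. Each agent $k=1,\dots,K$ reports a probability vector $r_k$. The reports are independent given $Y$ and calibrated:
$$\mathbb P(Y=y\mid r_k)=r_k(y).$$
Let $P_k$ be the marginal law of $r_k$. By calibration, $\mathbb E r_k=p$, and the law of $r_k$ given $Y=y$ has density
$$\ell_k(y)\triangleq r_k(y)/p_y$$
with respect to $P_k$. The laws $P_k$ are otherwise arbitrary and may differ across agents. We say that the agents have *$\beta$-bounded logits* if $\ell_k(y)\le e^\beta\ell_k(j)$ almost surely for all $k,y,j$.

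The analysis uses two Euclidean distances between classes:
$$d^2(y,j)\triangleq\sum_k\mathbb E\big(\ell_k(y)-\ell_k(j)\big)^2,\qquad H^2(y,j)\triangleq\sum_k\mathbb E\Big(\sqrt{\ell_k(y)}-\sqrt{\ell_k(j)}\Big)^2 .$$

### B. Bayes Aggregator

For a positive vector $u$, define the *pool centered at $u$* as the probability vector
$$q^u(y)\propto u_y\exp\Big\{\sum_{k=1}^K\big[\log r_k(y)-\log u_y\big]\Big\}.\tag{1}$$
The next result is a known consequence of Bayes' rule [5].

**Proposition 1 (Bayes Aggregator).** *The posterior of $Y$ given all reports is $q\triangleq q^p$.*

It follows that
$$q^u(y)\propto q(y)e^{\gamma_y},\qquad \gamma_y\triangleq(K-1)\log(p_y/u_y).\tag{2}$$
We call $\gamma$ the *offset error*.

### C. Training Data

Each agent supplies $N\ge2$ past reports $r_{k,t}$, independent of the current instance. No past class is revealed. We distinguish two designs.

* *Private records:* the $NK$ reports come from $NK$ independent instances.
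* *Shared records:* for each $t$, the reports $r_{1,t},\dots,r_{K,t}$ come from one instance, and the $N$ instances are independent.

The excess Brier risk of a prediction $\widehat q$ is $\mathbb E\|\widehat q-q\|^2$. The minimax risk is
$$\mathsf R\triangleq\sup_{K\ge2}\ \inf_{\widehat q}\ \sup_{p,\{P_k\}}\ \mathbb E\|\widehat q-q\|^2 .$$
We write $\mathsf R_{\sf priv}$ and $\mathsf R_{\sf sh}$ for the two designs, and $\mathsf R^\beta_{\sf sh}$ for shared records with $\beta$-bounded logits.

## III. Centered Pooling

Below, $C_1,C_2,C_3$ are sufficiently large constants.

### A. Private Records

*Training phase.* Set $a=C_1/N$ and compute
$$\bar r=\frac1{NK}\sum_{k,t}r_{k,t},\qquad u_y=\max\{\bar r_y,\,2a\}.\tag{3}$$

*Prediction phase.* Output $q^u$.

This is the centering of [1], with the mean taken before the logarithm. It is also a many-sample version of the average-prior rule of [3]. Each phase requires only one network average.

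### B. Shared Records with Bounded Logits

Here the centering is repeated on progressively smaller groups of classes. Recursive separation of distant groups is familiar from mixture learning [11].

*Training phase.* Set aside two records $r',r''$ and compute
$$\widehat d^{\,2}(y,j)=\sum_k\log^2\frac{r'_k(y)\,r''_k(j)}{r'_k(j)\,r''_k(y)}.\tag{4}$$
Build a binary tree of subsets of $\Gamma$, starting from the root $\Gamma$. If a minimum spanning tree of $(S,\widehat d)$ has an edge longer than $C_2\sqrt{\log N}$, delete its longest edge to obtain the two children of $S$. Otherwise, $S$ is a leaf.

Place the remaining records at the root. At each node $S$, proceed as follows.

1. Let $u^S$ be the average of $r_{k,t}(\cdot)/r_{k,t}(S)$, restricted to $S$, over all agents and all records at that node. If there are none, take $u^S$ uniform.
2. Let $q^S$ be the pool (1) on $S$, centered at $u^S$.
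3. Unless $S$ is a leaf, send each record to the child containing the maximizer of $q^S$ for that record.

*Prediction phase.* Route the current instance in the same way and output $q^S$ at its leaf.

### C. Shared Records in General

Without boundedness, we ask the centering vector to agree with class-conditional empirical means. The equations used are instances of the bridge identity for ratios of normalizing constants [9], [10].

Set $L=C_3\log N$. Let $\bar p$ be the mean of agent 1's reports over $\lfloor N/2\rfloor$ records. List the remaining records and the current instance in uniformly random order as $t=1,\dots,n$. Call $y$ *frequent* if $n\bar p_y\ge100L$. For distinct frequent classes $y,j$, let
$$\rho^{yj}_{k,t}=\frac{r_{k,t}(j)/\bar p_j}{r_{k,t}(y)/\bar p_y+r_{k,t}(j)/\bar p_j},\qquad Z^{yj}_t=\sum_k\rho^{yj}_{k,t},$$
with $0/0=0$. A positive vector $u$ is *admissible* if there are numbers $m_{yj},s_{yj}\ge0$ satisfying
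$$(u_y/\bar p_y)\,m_{yj}=(u_j/\bar p_j)\,m_{jy}\tag{5}$$
and the four conditions below. Conditions (A2)–(A4) are imposed for every ordered pair of distinct frequent classes, with weights $w_t=q^u_t(y)\,\mathbb 1[q^u_t(y)\ge n^{-2}]$.

* **(A1)** For every class $y$, both $\sqrt{nu_y}$ and $\sqrt{\sum_tq_t^u(y)}$ are within $2\sqrt L$ of $\sqrt{n\bar p_y}$.
* **(A2)** $|Z^{yj}_t-m_{yj}|\le s_{yj}\sqrt L$ whenever $w_t>0$.
* **(A3)** $|\sum_tw_t(Z^{yj}_t-m_{yj})|\le s_{yj}L\sqrt{n\bar p_y}$.
* **(A4)** $s_{yj}^2/4\le L+\sum_k(\rho^{yj}_{k,t}-\rho^{yj}_{k,t'})^2\le4s_{yj}^2$ whenever $t\ne t'$ and $w_tw_{t'}>0$.

Select an admissible $u$ as a function of $\bar p$ and the list, or the uniform vector if none exists. Output $q^u$ for the current instance. The conditions are semialgebraic, so the selection can be made measurably.

## IV. Sample Complexity of Centered Pooling

Estimating $p$ to accuracy $1/\sqrt N$ only bounds the offset error in (2) by a multiple of $K/\sqrt N$. Our analysis rests instead on two observations.

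* Only differences $\gamma_j-\gamma_y$ between classes that can be confused affect the prediction.
* With shared records, the fluctuation of the class frequencies is common to all agents, and its effect accumulates along chains of confusable classes.

### A. Minimax Risk

**Theorem 1 (Private Records).** *For all $M,N\ge2$,*
$$c\min\{1,M/N\}\le\mathsf R_{\sf priv}\le C\min\{1,M/N\}.$$
*The strategy of Sec. III-A attains the upper bound. The lower bound also holds for shared records with all outcomes revealed.*

*Proof:* See Appendix A. ∎

**Theorem 2 (Shared Records with Bounded Logits).** *For all $M,N\ge2$ and $\beta>0$,*
$$\frac{c}{\log^3M}\min\Big\{1,\frac{M^2}{N}\Big\}\le\mathsf R^\beta_{\sf sh}\le C_\beta\frac{M^2\log^3N}{N}.$$
*The strategy of Sec. III-B attains the upper bound with polynomially many operations in $K,M,N$.*

*Proof:* See Appendices B and C. ∎

**Theorem 3 (Shared Records in General).** *For all $M,N\ge2$, the strategy of Sec. III-C gives*
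$$\mathsf R_{\sf sh}\le C\frac{M^3\log^3N}{N}.$$

*Proof:* See Appendix D. ∎

### B. Role of the Parameters

*a) Target accuracy:* In all three settings, the required $N$ is linear in $1/\varepsilon$ up to logarithms. The upper bound of [2] for arbitrary conditionally independent agents is quadratic and uses outcomes.

*b) Number of agents:* None of the upper bounds depends on $K$, on the smallest prior probability, or on a separation between classes.

*c) Sampling design:* Both designs contain $NK$ reports. Private records without outcomes already meet the lower bound for shared records with outcomes. Shared records without outcomes cost a further factor of at least $M$, up to logarithms.

## V. Illustrative Example

The following example gives the intuition for the factor $M^2$, and Appendix C makes it rigorous. Place the classes at points $v_y$ of a grid on the line, and let many weak agents observe binary signals. Their normalized sum is approximately $\mathcal N(v_Y+\lambda,1)$. The model can be arranged so that the report attached to each signal does not depend on the shift $\lambda$.

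With shared records, $\lambda$ must be inferred from $N$ draws of a smooth mixture whose width is nearly $M$. Its error is therefore nearly $M/\sqrt N$, whereas the posterior has width one. With private records, the variability of $v_Y$ is averaged over $NK$ instances, and the error falls to order $1/\sqrt N$.

## VI. Concluding Remarks

Empirical centering allows any number of calibrated, conditionally independent classifiers to be combined nearly optimally without labels. The sample complexity is linear in the number of classes for private records. It is quadratic, up to logarithms, for shared records with bounded logits. For shared records with unbounded logits, we have only placed the exponent of $M$ between two and three, and we do not claim that the strategy of Sec. III-C is computationally efficient.

## Appendix A: Proof of Theorem 1

We first bound the distance $d$ between the true class and a posterior draw, in mean square (Lemma 1) and then with an exponential weight (Lemma 2). We next relate the offset error to this distance. The loss $\Phi$ and the auxiliary results (13)–(17) are given in Appendix E.

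Let $J$ be drawn from $q$, independently of $Y$ given the reports. Then $(J,r_1,\dots,r_K)$ and $(Y,r_1,\dots,r_K)$ have the same law.

**Lemma 1 (Mean Confusion Distance).** $\mathbb E\,d^2(Y,J)\le2M$.

*Proof:* In the Hilbert space $\bigoplus_kL^2(P_k)$, let $v_y=(\ell_k(y))_k$, so that $d(y,j)=\|v_y-v_j\|$. Let $\{e_i\}$ be an orthonormal basis of the span of the $v_y$, and set $T_i=\sum_ke_{i,k}(r_k)$. Then $\mathbb E_yT_i=\langle e_i,v_y\rangle$. By conditional independence,
$$\mathbb E\operatorname{Var}(T_i\mid Y)\le\sum_k\mathbb Ee_{i,k}^2=1.$$
Thus $\sum_iT_ie_i$ estimates $v_Y$ with mean squared error at most $M$. The posterior mean does at least as well, and $\mathbb E\|v_Y-v_J\|^2$ is twice its error. ∎

**Lemma 2 (Exponential Confusion Bound).** *There is a universal $c_0>0$ such that, for every $a>0$ and $G=\{y:p_y\ge a\}$,*
$$\mathbb E\Big[d^2(Y,J)\,e^{c_0a\,d^2(Y,J)}\,\mathbb 1[Y,J\in G]\Big]\le CM .$$

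*Proof:* On the disjoint union of the agents' report spaces, define the measure $\Lambda=a^{-1}\sum_kP_k$. For $j\in G$, let $\pi_j$ equal $a\ell_k(j)$ on the $k$-th space. Norms refer to $L^2(\Lambda)$. We have
$$\sum_{j\in G}\pi_j\le1,\qquad\|\pi_j-\pi_y\|^2=a\,d^2(y,j).$$
Let $\widehat Y$ maximize $\sum_k\pi_j(r_k)-\|\pi_j\|^2/2$ over $j\in G$.

Fix $y\in G$ and put $b=a/p_y$, so that $\pi_y\le b\le1$. Under $\mathbb P_y$, the sum $\sum_kf(r_k)$ has mean $\int f\pi_y\,d\Lambda$. Denote its centered version by $\xi(f)$, and let $v(f)=\int f^2\pi_y\,d\Lambda$. The event $\widehat Y=j$ implies
$$\xi(\pi_j-\pi_y)\ge\|\pi_j-\pi_y\|^2/2 .\tag{6}$$

For $x\ge12$, $|f|\le1$ and $v(f)\le30x$, we have
$$\mathbb P_y\big(\xi(f)\ge x/4\big)\le C\,(v(f)/x)^3e^{-cx}.\tag{7}$$
Indeed, if $v(f)/x\ge1/(4e^2)$, the first bound in (17) suffices. Otherwise, the second gives $(4ev(f)/x)^{x/4}\le(4ev(f)/x)^3e^{3-x/4}$.

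Consider a nonempty shell $S=\{j\in G:x\le\|\pi_j-\pi_y\|^2<2x\}$. Put $\tau_0=4/|S|$ and $g=\pi_y\mathbb 1[\pi_y>\tau_0]$. At a point where $\pi_y>\tau_0$, at most $|S|/2$ indices $j$ satisfy $\pi_j>\pi_y/2$. Hence
$$2x|S|\ge\sum_{j\in S}\|\pi_j-\pi_y\|^2\ge|S|\,\|g\|^2/8,$$
which gives $\|g\|^2\le16x$ and $v(g)\le16xb$.

For $j\in S$, let $f_j=\pi_j-\pi_y+g$. Then $|f_j|\le1$, $\|f_j\|^2\le30x$ and $v(f_j)\le30xb$. For $\tau\ge\tau_0$, the region $\{\pi_y\le\tau\}$ contributes at most $30x\tau$ to $v(f_j)$. On its complement $f_j=\pi_j$, and
$$\sum_{j\in S}\int_{\pi_y>\tau}\pi_j^2\pi_y\,d\Lambda\le\int_{\pi_y>\tau}\pi_y\,d\Lambda\le\frac{16x}{\tau}.$$
So at most $16/\tau^2$ indices have $v(f_j)>31x\tau$. This count also holds for $\tau<\min\{1,\tau_0\}$, since then $|S|\le4/\tau$. Therefore
$$\sum_{j\in S}\Big(\frac{v(f_j)}{31x}\Big)^3\le\int_0^b3\tau^2\,\frac{16}{\tau^2}\,d\tau=48b .$$

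By (6), $\widehat Y\in S$ requires $\xi(-g)\ge x/4$, or $\xi(f_j)\ge x/4$ for some $j\in S$. By (7), this has probability at most $Cbe^{-cx}$. Summing over dyadic shells,
$$\mathbb P_y\big(a\,d^2(\widehat Y,y)\ge x\big)\le C(a/p_y)e^{-cx}.$$
If $a\,d^2(Y,J)\ge4x$, then $a\,d^2(\widehat Y,Y)\ge x$ or $a\,d^2(\widehat Y,J)\ge x$. Consequently,
$$\mathbb P\big(Y,J\in G,\ a\,d^2(Y,J)\ge4x\big)\le CMa\,e^{-cx},\qquad x\ge12 .$$
For small $c_0$, integrating this tail bounds the contribution of $\{a\,d^2\ge48\}$ by $CM$. Lemma 1 bounds the rest. ∎

*Proof of the upper bound:* Let $x_y=\bar r_y/p_y$ and $z_y=u_y/p_y$. Call $y$ *regular* if $p_y\ge4a$ and $x_y\in[1/2,2]$. In that case $z_y=x_y$. Since $\operatorname{Var}x_y\le1/(Np_y)$, Chebyshev's inequality bounds the expected prior mass of the irregular classes by $4Ma+4M/N$.

Apply (14) with $y=Y$ when $Y$ is regular, and use $\Phi\le1$ otherwise. It remains to bound the expectation, on the event that $Y$ is regular, of
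$$\psi=\big((z_Y/z_J)^{(K-1)/2}-1\big)^2 .$$
The pair $(Y,J)$ is independent of the training data. There are three cases.

*a) $J$ is irregular and $z_J\ge z_Y$.* Here $\psi\le1$, so the contribution is $O(M/N)$. This case includes $p_J<a$, because then $z_J>2$.

*b) $p_J\ge a$ and $x_J<1/2$.* Since $z_J\ge2a/p_J$, we have $\psi\le(p_J/a)^K$. Chernoff's bound gives $\mathbb P(x_j<1/2)\le e^{-NKp_j/8}$. With $\omega_j=p_j/a$ and $C_1\ge16$, the contribution is at most
$$\sum_jp_j(\omega_je^{-2\omega_j})^K\le\sum_jp_je^{-\omega_j}\le Ma.$$

*c) The remaining case.* Now $p_J\ge a$ and $x_J\ge1/2$. Either $z_J=x_J$ or $x_J\le z_J<x_Y$, so $|\log(z_Y/z_J)|\le2|x_Y-x_J|$. With $\zeta=K(x_Y-x_J)$,
$$\psi\le(e^{|\zeta|}-1)^2\le2(\cosh2\zeta-1).$$
Given $Y,J\in G$, the variable $\zeta=N^{-1}\sum_{k,t}(\ell_{k,t}(Y)-\ell_{k,t}(J))$ is a sum of independent centered terms bounded by $1/C_1$. Its variance is $d^2/N$, where $d=d(Y,J)$. From $e^s\le1+s+s^2$ for $|s|\le1$,
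$$\mathbb E[\cosh2\zeta-1\mid Y,J]\le e^{4d^2/N}-1\le\frac{4d^2}{N}e^{4d^2/N}.$$
For $C_1\ge4/c_0$, Lemma 2 bounds the contribution by $CM/N$.

Together with (13), this proves the upper bound. ∎

*Proof of the lower bound:* Take $K=2$, and group the classes into $m=\lfloor M/2\rfloor$ equally likely pairs. If $M$ is odd, give the spare class probability $1/2$. Both agents identify the pair, or the spare class, exactly.

Within pair $i$, the prior is $(1/2+\theta_i,1/2-\theta_i)$, where $\theta_i=\pm\eta$ and $\eta\le1/8$. Each agent reports $(3/4,1/4)$ with marginal probability $1/2+2\theta_i$, and $(1/4,3/4)$ otherwise. Calibration and conditional independence determine the joint law.

Given the pair, the reports disagree with probability at least $1/4$. By (1), the posterior is then $(1/2-\theta_i,1/2+\theta_i)$. Any aggregator thus defines an estimator $\widehat\theta$ and has risk at least $c\,\mathbb E\|\widehat\theta-\theta\|^2/m$.

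Given the pair, the joint probabilities of the class and reports are bounded below and Lipschitz in $\theta_i$. Flipping one sign therefore changes the training law by at most $CN\eta^2/m$ in KL divergence, in either design and with or without outcomes. Assouad's lemma [14] states that, if these divergences are at most one, then $\max_\theta\mathbb E\|\widehat\theta-\theta\|^2\ge cm\eta^2$. Choose $\eta^2=c\min\{1,m/N\}$. ∎

## Appendix B: Upper Bound in Theorem 2

We show that (4) estimates the class distances, bound the offset error at correctly populated nodes, and verify that routing is correct until a node of small mass is reached. We may assume $N\ge M^2$. Put $L=\log N$. Each high-probability statement below holds simultaneously over the relevant classes, nodes and instances, with failure probability $O(1/N)$.

*a) Distances.* Every $\ell_k(y)$ lies in $[e^{-\beta},e^\beta]$. Thus $H\asymp d$, and expectations of nonnegative functions of one report are comparable under all classes. Let $\lambda_k=\log(\ell_k(y)/\ell_k(j))$. Since $\mathbb E_je^{\lambda_k}=1$ and $|\lambda_k|\le\beta$,
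$$\operatorname{Var}_j\lambda_k\asymp\mathbb E_j(e^{\lambda_k}-1)^2\asymp\mathbb E(\ell_k(y)-\ell_k(j))^2 .$$
Given the classes of the two reserved records, (4) is a sum of independent bounded terms $(\lambda'_k-\lambda''_k)^2$ with total mean $\asymp d^2(y,j)$. By (17), with high probability,
$$\widehat d^{\,2}+L\asymp d^2+L.$$
Condition on the reserved records and assume this event.

Let $\Delta_S$ be the $d$-diameter of node $S$. If $y,j$ lie in different children of $S$, then $\widehat d(y,j)$ is at least the length of the deleted edge, which is the longest in the spanning tree. For large $C_2$, such pairs therefore satisfy
$$d(y,j)\ge cC_2\sqrt L,\qquad\Delta_S+1\lesssim|S|\,d(y,j).\tag{8}$$
At a leaf, $\Delta_S\lesssim C_2|S|\sqrt L$.

*b) Margins.* By (16),
$$\mathbb P\big(Y=y,\ q(j)\ge e^{-s}q(y)\big)\le e^{s/2}\,\mathbb E\sqrt{q(y)q(j)}\le e^{(s-H^2(y,j))/2}.$$
Hence, with high probability, the current instance and all unreserved records satisfy
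$$\log\big(q(Y)/q(j)\big)\ge c\,d^2(Y,j)-CL\quad\text{for all }j.\tag{9}$$

*c) Offsets.* Call $S$ *small* if $p(S)<C_4|S|^2L^3/N$, with $C_4$ chosen large after $C_2$. The maximal small nodes are disjoint, so their total mass is at most $C_4M^2L^3/N$.

For any other node, consider the ideal vector $u^S$ computed from exactly the $n_S$ unreserved records whose class lies in $S$. With high probability, $n_S\gtrsim Np(S)$. Given their indices, these records are independent draws from the model conditioned on $Y\in S$. That model has prior $p^S=p/p(S)$ and densities
$$\ell^S_k(y)=\frac{\ell_k(y)}{\sum_{i\in S}p^S_i\ell_k(i)}\in[e^{-\beta},e^\beta]$$
relative to its marginals $P_k^S$. Since $u^S_y/p^S_y$ is the empirical average of $\ell^S_k(y)$,
$$|\gamma_j-\gamma_y|\lesssim\Big|\frac1{n_S}\sum_tW_t\Big|,\qquad W=\sum_k\big(\ell^S_k(y)-\ell^S_k(j)\big).$$
The variable $W$ has mean zero given $Y\in S$. For $i\in S$, Cauchy–Schwarz gives
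$$|\mathbb E_iW|=\Big|\sum_k\int(\ell^S_k(y)-\ell^S_k(j))(\ell^S_k(i)-1)\,dP^S_k\Big|\lesssim d(y,j)\Delta_S ,$$
where we used $1=\sum_{i'\in S}p^S_{i'}\ell_k^S(i')$. Given the class, $W$ is a sum of independent bounded terms with variance $\lesssim d^2(y,j)$. Hoeffding's inequality for the conditional means, and (17) for the remainders, give with high probability
$$|\gamma_j-\gamma_y|\lesssim d(y,j)(\Delta_S+1)\sqrt{L/n_S}+L/n_S .\tag{10}$$

*d) Routing.* Suppose that an internal node is not small and holds exactly its ideal records. For $y,j$ in different children, (8) and (10) give
$$|\gamma_j-\gamma_y|\le C\,d^2(y,j)/\sqrt{C_4}+C.$$
This is below the margin (9) when $C_2,C_4$ are large. Every instance is therefore sent to the child containing its class. By induction from the root, routing is correct until a small node or a leaf is reached.

*e) Leaves.* Suppose the current class $y$ lies in a leaf $S$, with no small node on the path to it. Use (14) with $\gamma_j=-\infty$ for $j\notin S$. Classes outside $S$ contribute $O(1/N)$, by (8) and (9).

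Put $\epsilon_S=|S|L/\sqrt{n_S}\lesssim L^{-1/2}$. Within $S$, (10) gives $|\gamma_j-\gamma_y|\lesssim\epsilon_S(d(y,j)+1)$. For a large constant $C'$, the classes with $d^2(y,j)>C'L$ contribute $O(1/N)$, by (9). The others have bounded offset error and contribute $O(\epsilon_S^2L)$. Thus
$$\Phi\lesssim\frac{|S|^2L^3}{Np(S)} .$$
Multiply by $p(S)$, sum over leaves, and add the mass of the small nodes and the failure probability. The result follows from (13). ∎

## Appendix C: Lower Bound in Theorem 2

We construct models that attach the same reports to the same signals, pass to a Gaussian limit, and compare two of them.

*a) Construction.* For large $M$, set
$$h=\frac1{\sqrt{\log M}},\qquad v_y=h\Big(y-\frac{M+1}2\Big),\qquad\sigma=\frac M{C_5\log M},\qquad w_y\propto e^{-v_y^2/(2\sigma^2)},$$
and let $V=\max_y|v_y|$. In model $\lambda\in[0,1]$, agent $k$ observes $s_k\in\{\pm1\}$, with
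$$\mathbb P_y(s_k=s)=\frac{e^{(v_y+\lambda)s/\sqrt K}}{2\cosh((v_y+\lambda)/\sqrt K)},\qquad p_y\propto w_y\cosh\frac{v_y+\lambda}{\sqrt K}.$$
Its posterior is $r_k(y)\propto w_ye^{v_ys_k/\sqrt K}$, which does not depend on $\lambda$. The logits are bounded by $4V/\sqrt K\le\beta$ for large $K$.

Let $Q_\lambda$ be the law of one record, $q_\lambda$ the Bayes aggregator, and $A=\int\sqrt{dQ_0\,dQ_\lambda}$. Le Cam's inequality [14] gives $\int\min(dQ_0^N,dQ_\lambda^N)\ge A^{2N}/2$. Since $\|\widehat q-q_0\|^2+\|\widehat q-q_\lambda\|^2\ge\|q_0-q_\lambda\|^2/2$, the risks of any rule in the two models sum to at least
$$\frac{A^{2N}}4\int\|q_0-q_\lambda\|^2\min(dQ_0,dQ_\lambda).\tag{11}$$

*b) Gaussian limit.* Relative to uniform signs, the density of $Q_\lambda$ is a function of $X=\sum_ks_k/\sqrt K$. It is bounded by $e^{(V+1)|X|}$ and converges locally uniformly, as $K\to\infty$, to
$$\sum_yw_ye^{(v_y+\lambda)X-(v_y+\lambda)^2/2}.$$
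The posteriors also converge locally uniformly. Under uniform signs, $X$ is uniformly sub-Gaussian and tends in law to $\mathcal N(0,1)$. Hence (11) converges to its value in the model
$$X=v_Y+\lambda+\mathcal Z,\qquad Y\sim w,\quad\mathcal Z\sim\mathcal N(0,1).$$
There, $X$ has density $f(x-\lambda)$ for a fixed $f$, and $q_\lambda(\cdot\mid x)=q_0(\cdot\mid x-\lambda)$.

*c) Fisher information.* With $\kappa=\sigma^2/(1+\sigma^2)\in[1/2,1)$, we have $q_0(y\mid x)\propto e^{-(v_y-\kappa x)^2/(2\kappa)}$. We use Poisson summation, as in lattice smoothing [12]:
$$\sum_{v\in v_1+h\mathbb Z}e^{-(v-\mu)^2/(2\kappa)}=\frac{\sqrt{2\pi\kappa}}h\sum_{m\in\mathbb Z}e^{-2\pi^2\kappa m^2/h^2}e^{2\pi im(\mu-v_1)/h}.$$
The terms with $m\neq0$, and their derivatives in $\mu$, sum to $O(M^{-9})$. For $|x|\le V/2$, the lattice points outside $[-V,V]$ are at distance at least $V/2$ from $\kappa x$, and their contribution is smaller still. For such $x$, therefore,
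$$q_0(y\mid x)\asymp he^{-(v_y-\kappa x)^2/(2\kappa)},\qquad\mathbb E[v_Y\mid x]=\kappa x+O(M^{-2}).\tag{12}$$

Under $\lambda=0$, comparing sums with integrals shows that $X$ is $O(\sigma)$-sub-Gaussian. For large $C_5$, this gives $\mathbb P(|X|>V/4)\lesssim M^{-4}$. The score is $f'/f=\mathbb E[v_Y\mid x]-x=-\mathbb E[\mathcal Z\mid x]$. Using (12) on $|x|\le V/4$ and Cauchy–Schwarz elsewhere,
$$I\triangleq\int\frac{f'^2}{f}\lesssim\frac{\mathbb EX^2}{\sigma^4}+M^{-2}\lesssim\sigma^{-2}.$$
Moreover, $2(1-A)=\|\sqrt{f(\cdot-\lambda)}-\sqrt f\|_2^2\le\lambda^2I/4$. Choose $\lambda=c\min\{1,\sigma/\sqrt N\}$. For small $c$, we have $A^{2N}\ge1/2$, and the overlap of the two densities on $|x|\le V/4$ is at least $1/2$.

*d) Separation.* Fix $|x|\le V/4$. At least $1/(2h)$ classes have $v_y-\kappa x\in[2,3]$. For these classes and all $x'\in[x-1,x]$, (12) gives
$$\partial_{x'}q_0(y\mid x')=q_0(y\mid x')\big(v_y-\mathbb E[v_Y\mid x']\big)\gtrsim h .$$
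Thus $\|q_0-q_\lambda\|^2\gtrsim h\lambda^2$ at $x$. The limit of (11) is consequently at least
$$ch\lambda^2\gtrsim\min\{1,M^2/N\}/\log^3M.$$

For the finitely many remaining values of $M$, take $h=\sigma=1$. Then $I\le1$, and the derivative of $q_0(M\mid x)$ is bounded below by a positive constant on $[-2,2]$. With $\lambda=c/\sqrt N$, (11) gives $c/N$. ∎

## Appendix D: Proof of Theorem 3

We first show that the true prior is admissible. Lemma 4 then bounds the relative offset of two classes whose posterior weights have changed little. Finally, we write the total error as a flow between classes and apply Lemma 4 to the endpoints of its paths.

We may assume $N\ge M^3$, so that $n\asymp N$ and $n\ge M^2$. Put $\nu_y=np_y$. By (17), with probability $1-O(1/N)$, both $\sqrt{n\bar p_y}$ and $\sqrt{\sum_tq_t(y)}$ are within $\sqrt L$ of $\sqrt{\nu_y}$ for every $y$. We condition on a vector $\bar p$ with this property. For frequent classes, $p_y/\bar p_y\in[1/2,2]$, and the same holds for any admissible $u$.

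**Lemma 3 (The Prior Is Admissible).** *With probability $1-O(1/N)$, $p$ is admissible with*
$$m_{yj}=\mathbb E_yZ^{yj},\qquad s_{yj}^2=L+\sum_k\operatorname{Var}_y\rho_k^{yj}.$$
*Moreover, $s_{yj}^2\lesssim L+H^2(y,j)$, and $m_{yj}\gtrsim K$ whenever $H^2(y,j)\le K/2$.*

*Proof:* Condition (A1) was just verified. Equation (5) holds because
$$(p_y/\bar p_y)\,m_{yj}=\sum_k\mathbb E\big[\rho^{yj}_k\,r_k(y)/\bar p_y\big]$$
is symmetric in $y,j$.

Drop the indices $yj$. For any event $\mathcal B$ determined by one record,
$$\mathbb P\big(\mathcal B,\ q(y)\ge n^{-2}\big)\le n^2\,\mathbb P_y(\mathcal B),$$
and the analogous bound for two records has a factor $n^4$. Under $\mathbb P_y$, (17) gives $|Z-m|\le s\sqrt L$ except with probability $2e^{-cL}$. Under $\mathbb P_y\otimes\mathbb P_y$, the sum in (A4) has independent terms in $[0,1]$ and mean $2(s^2-L)$. It is within $s^2-L/2$ of that mean except with probability $2e^{-cL}$. Union bounds give (A2) and (A4).

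For (A3), note that $\mathbb E[q(y)(Z-m)]=0$ and $\mathbb E[q(y)(Z-m)^2]\le p_ys^2$. Consider the independent variables
$$w_t(Z_t-m)\,\mathbb 1\big[|Z_t-m|\le s\sqrt L\big].$$
They are bounded by $s\sqrt L$ and have variance at most $p_ys^2$. By Cauchy–Schwarz on the truncated part, their mean is at most $s\sqrt{p_y}\,(n^{-2}+2e^{-cL})^{1/2}$ in absolute value. Inequality (17) and (A2) now yield (A3) for large $C_3$.

Finally, $\rho_k=\alpha\ell_k(j)/(\ell_k(y)+\alpha\ell_k(j))$ for a constant $\alpha\in[1/4,4]$. Let
$$T_k=\mathbb E\frac{(\ell_k(y)-\ell_k(j))^2}{\ell_k(y)+\ell_k(j)},\qquad\text{so that}\qquad\sum_kT_k\le2H^2(y,j).$$
Direct substitution gives
$$\mathbb E_y\Big(\rho_k-\frac\alpha{1+\alpha}\Big)^2\lesssim T_k,\qquad\mathbb E_y\rho_k\gtrsim\mathbb E\frac{\ell_k(y)\ell_k(j)}{\ell_k(y)+\ell_k(j)}=\frac12-\frac{T_k}4.$$
Summing over $k$ proves the last two claims. ∎

From now on we work on these events. By (16) and Markov's inequality, we may also assume that
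$$q_t(y)q_t(j)\le e^{2L-H^2(y,j)}\quad\text{for all }t,y,j.$$
Fix any admissible $u$. Let $\gamma$ be its offset error, and denote its pools, weights and auxiliary numbers by $q'_t,w'_t,m',s'$. Define
$$e_y=\sum_t\Big(\sqrt{q_t(y)}-\sqrt{q'_t(y)}\Big)^2,\quad\mathcal E=\sum_ye_y,\quad D_y=\min\Big\{1,\sqrt{e_y/\nu_y}+M\sqrt{L/\nu_y}\Big\}.$$

**Lemma 4 (Offsets Between Stable Classes).** *There is a universal $c_1>0$ such that, if $D=\max\{D_y,D_j\}\le c_1$ and $H=H(y,j)$, then*
$$|\gamma_j-\gamma_y|\lesssim D\big(H\sqrt L+L+H^2/M\big).$$

*Proof:* For small $c_1$, both classes are frequent. By (A1), $|\log(p_y/u_y)|\lesssim\sqrt{L/\nu_y}\le D/M$, and likewise for $j$. This proves the claim if $H^2>K/2$.

Suppose $H^2\le K/2$, and consider the ordered pair $(y,j)$. The weights $w$ and $w'$ both have sum $\asymp\nu_y$. They satisfy
$$\|\sqrt w-\sqrt{w'}\|\le\sqrt{e_y}+2/\sqrt n\lesssim D\sqrt{\nu_y},\qquad\text{hence}\qquad\|w-w'\|_1\lesssim D\nu_y .$$
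For small $c_1$, at least two indices have both weights positive, since otherwise $\|w-w'\|_1\ge\sum_tw_t-1$.

Applying (A4) at those indices gives $s'\le4s$. Condition (A2) then gives $|m'-m|\le5s\sqrt L$, and $|Z_t-m|\le9s\sqrt L$ whenever either weight is positive. Now write
$$(m'-m)\sum_tw'_t=\sum_t(w'_t-w_t)(Z_t-m)+\sum_tw_t(Z_t-m)-\sum_tw'_t(Z_t-m').$$
By (A3) and Lemma 3,
$$|m'_{yj}-m_{yj}|\lesssim Ds\sqrt L+sL/\sqrt{\nu_y}\lesssim D(H\sqrt L+L).$$
The same holds for the pair $(j,y)$.

By (5), $m_{jy}=\chi m_{yj}$ and $m'_{jy}=\chi'm'_{yj}$, where $\chi,\chi'\in[1/4,4]$ and $|\gamma_j-\gamma_y|=(K-1)|\log(\chi'/\chi)|$. The claim follows from $m_{yj}\gtrsim K$ and
$$(\chi'-\chi)m_{yj}=(m'_{jy}-m_{jy})-\chi'(m'_{yj}-m_{yj}).\qquad∎$$

*Proof of Theorem 3:* On each edge $y\to j$ with $\gamma_j>\gamma_y$, define the flow
$$F(y,j)=\sum_t\big[q_t(y)q'_t(j)-q_t(j)q'_t(y)\big]=\big(1-e^{\gamma_y-\gamma_j}\big)\sum_tq_t(y)q'_t(j).$$
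It is nonnegative and acyclic. Its net inflow at $y$ is $\sum_t(q'_t(y)-q_t(y))$, which is $O(\sqrt{L(\nu_y+L)})$ by (A1). By (13) and (15),
$$\mathcal E\le2\sum_{y\to j}F(y,j)\min\{1,\gamma_j-\gamma_y\}.$$

Delete the edges with $F(y,j)<M^{-2}$. This changes the last sum, and each net inflow, by at most one. For a retained edge, some $t$ has $q_t(y)q'_t(j)\ge n^{-2}$, and so
$$e^{\gamma_j-\gamma_y}=\frac{q_t(y)q'_t(j)}{q_t(j)q'_t(y)}\ge\frac{n^{-4}}{q_t(y)q_t(j)}.$$
Every retained edge therefore satisfies $H^2(y,j)\le\gamma_j-\gamma_y+3L$.

Decompose the retained flow into weighted paths from net sources to net sinks. The paths with an endpoint at $y$ have total weight equal to the absolute net inflow at $y$.

Consider a path from $y$ to $j$, and put $\Delta=\gamma_j-\gamma_y$ and $D=\max\{D_y,D_j\}$. Define its cost as the sum of the increments of $\gamma$ along its edges, each truncated at one. The path has fewer than $M$ edges, so its cost is at most $\min\{M,\Delta\}$. The triangle and Cauchy–Schwarz inequalities give
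$$H^2(y,j)\le M(\Delta+3ML).$$
If $D\le c_1$, Lemma 4 yields $\Delta\le CD(ML+\Delta)$. Hence $\Delta\lesssim DML$ whenever $D$ is below a small constant. For larger $D$, the cost is at most $M\lesssim DML$. Every path thus costs $O(ML(D_y+D_j))$.

Summing over paths, and using $\sqrt{\nu_y+L}\,D_y\le\sqrt{e_y}+2M\sqrt L$, we obtain
$$\mathcal E\lesssim1+ML\sum_y\sqrt{L(\nu_y+L)}\,D_y\lesssim\sqrt{M^3L^3\,\mathcal E}+M^3L^2 .$$
Therefore $\mathcal E\lesssim M^3L^3$. The position of the current instance is uniform and independent of the list. By (13), its excess risk is at most $4\,\mathbb E[\mathcal E]/n\lesssim M^3L^3/N$, where the failure event contributes $O(1/N)$. ∎

## Appendix E: Auxiliary Results

**Property 1 (Loss Under an Offset).** Let $\Phi=1-\langle\sqrt q,\sqrt{q'}\rangle^2$ for probability vectors $q,q'$. Then
$$\|q-q'\|^2\le4\|\sqrt q-\sqrt{q'}\|^2\le8\Phi.\tag{13}$$
Suppose $q'\propto qe^\gamma$. Since $\Phi$ is the squared distance from $\sqrt q$ to the line spanned by $\sqrt{q'}$, every $y$ with finite $\gamma_y$ satisfies
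$$\Phi\le\sum_jq(j)\big(e^{(\gamma_j-\gamma_y)/2}-1\big)^2.\tag{14}$$
For finite $\gamma$, Lagrange's identity gives
$$\Phi=\sum_{\gamma_j>\gamma_y}q(y)q'(j)\big(1-e^{(\gamma_y-\gamma_j)/2}\big)^2.\tag{15}$$

**Property 2 (Posterior Overlap).** By conditional independence,
$$\mathbb E\sqrt{q(y)q(j)}=\sqrt{p_yp_j}\prod_k\mathbb E\sqrt{\ell_k(y)\ell_k(j)}\le e^{-H^2(y,j)/2}.\tag{16}$$

**Property 3 (Bernstein and Bennett Inequalities [13]).** If $X_i$ are independent, $|X_i|\le1$ and $\sum_i\mathbb EX_i^2\le v$, then for $t>0$,
$$\mathbb P\Big(\sum_i(X_i-\mathbb EX_i)\ge t\Big)\le\min\Big\{\exp\Big(\frac{-t^2}{2v+2t/3}\Big),\ \Big(\frac{ev}t\Big)^t\Big\}.\tag{17}$$
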